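# A short convergence proof for fixed matrix iterations

Claude

*Autonomous unpublished manuscript*

**Abstract** The fixed matrix iteration of Dax computes the smallest correction, in the Euclidean norm, that makes a system of linear inequalities $A\mathbf{x}\ge\mathbf{b}$ solvable. We give a short proof of its convergence theorem, valid for every real matrix, right-hand side and starting point. The proof expands one square and adds up the resulting inequalities. It needs no cluster points, no auxiliary minimization problem and no theory of nonexpansive mappings, and it bounds the sum of the squared errors explicitly. A separate argument shows that the corrections converge at a linear rate, for both the fixed matrix iteration and Dax's hybrid algorithm.

**Keywords** Linear inequalities · Least deviation problem · Polar decomposition · Fixed matrix iterations · Alternating projections

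## 1 Introduction

Let $A$ be a real $m\times n$ matrix and let $\mathbf{b}\in\mathbb{R}^m$. The Euclidean least deviation problem for the possibly inconsistent system $A\mathbf{x}\ge\mathbf{b}$ is

$$\text{minimize}\quad F(\mathbf{x})=\|(\mathbf{b}-A\mathbf{x})_+\|^2. \tag{1.1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm. Positive parts and inequalities between vectors are understood entry by entry.

The geometry of (1.1) is described by the mutually polar closed convex cones

$$\mathbb{U}=\{A\mathbf{x}-\mathbf{z}\mid \mathbf{x}\in\mathbb{R}^n,\ \mathbf{z}\ge\mathbf{0}\}\quad\text{and}\quad \mathbb{Y}=\{\mathbf{y}\mid A^T\mathbf{y}=\mathbf{0},\ \mathbf{y}\ge\mathbf{0}\}.$$

By Moreau's theorem [11], there is exactly one way to write

$$\mathbf{b}=\mathbf{u}^*+\mathbf{y}^*,\qquad \mathbf{u}^*\in\mathbb{U},\quad \mathbf{y}^*\in\mathbb{Y},\quad (\mathbf{u}^*)^T\mathbf{y}^*=0. \tag{1.2}$$

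This is the **polar decomposition** of $\mathbf{b}$. Its component $\mathbf{y}^*$ is the shortest vector $\mathbf{y}$ for which $A\mathbf{x}\ge\mathbf{b}-\mathbf{y}$ has a solution, see [6].

Dax [6] proposed to compute $\mathbf{y}^*$ by "fixed matrix" iterations. At the point $\mathbf{x}_k$ one forms the correction $\mathbf{y}_k=(\mathbf{b}-A\mathbf{x}_k)_+$, and then adds to $\mathbf{x}_k$ a least squares solution of $A\mathbf{u}=\mathbf{y}_k$. A single factorization of $A$ serves for all the iterations. The same paper combines these iterations with Newton steps in a "hybrid" algorithm. Lei [9] later studied a variant in which the least squares problems are solved inexactly.

The main theorem of [6] states that fixed matrix iterations recover both components of (1.2) in the limit. It can also be deduced from general results on alternating projections [2, 3, 5, 8]. Our purpose is to prove it directly from the relations (1.2) that define the limit. We borrow from the projection literature the idea of following the distance to a solution instead of the objective value. In the present problem, one inner product of nonnegative vectors then replaces the supporting theory.

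Section 2 reviews the earlier proofs, and Section 3 gives the short one. Section 4, which is not needed for that proof, treats the hybrid algorithm and the rate of convergence.

## 2 Earlier proofs

The proof in [6] has four stages. First, the decrease of $F$ shows that $\{\mathbf{y}_k\}$ has a cluster point $\tilde{\mathbf{y}}$. Second, an estimate of this decrease places $\tilde{\mathbf{y}}$ in $\mathbb{Y}$. Third, the solvability of an auxiliary constrained least squares problem places $\mathbf{b}-\tilde{\mathbf{y}}$ in $\mathbb{U}$. Fourth, the uniqueness of (1.2) is used to identify $\tilde{\mathbf{y}}$ with $\mathbf{y}^*$.

The fourth stage also requires $(\mathbf{b}-\tilde{\mathbf{y}})^T\tilde{\mathbf{y}}=0$, which is not checked in [6] and does not follow from the two memberships. For instance, if $A=(1,-1)^T$ and $\mathbf{b}=(1,1)^T$, then both memberships hold for every $\tilde{\mathbf{y}}=(t,t)^T$ with $t\ge1$. The omission can be repaired by a fifth stage. Far along a subsequence that converges to $\tilde{\mathbf{y}}$, the vectors $\mathbf{y}_k$ and $\mathbf{b}-A\mathbf{x}_k$ agree wherever $\tilde{\mathbf{y}}$ is positive. Hence $\tilde{\mathbf{y}}^T\mathbf{b}=\tilde{\mathbf{y}}^T\mathbf{y}_k\to\|\tilde{\mathbf{y}}\|^2$.

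A second route views the iteration as alternating projections between $\operatorname{Range}(A)$ and the set $\{\mathbf{v}\mid\mathbf{v}\ge\mathbf{b}\}$. The vector $\mathbf{y}_k$ is the displacement from the first set to the second. Bauschke and Borwein [2] proved that such displacements converge for any two nonempty closed convex sets in a Hilbert space. Kopecká and Reich [8] gave a direct proof. When the distance between the sets is attained, as it is here, their proof uses three results:

- the description by Cheney and Goldstein [5] of the fixed points of a product of two projections;
- the firm nonexpansiveness of projections;
- the theorem of Bruck and Reich [4] that firm nonexpansiveness implies strong nonexpansiveness.

The limit must then be identified with $\mathbf{y}^*$ through its minimum norm property. Bauschke, Combettes and Reich [3] obtain summability estimates in the wider setting of two resolvents, using firm nonexpansiveness and a duality theory for the fixed points. The arguments of [3] and [8] are the closest to the one below.

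## 3 Fixed matrix iterations

Let $\mathbf{x}_1\in\mathbb{R}^n$ be arbitrary. For $k=1,2,\ldots$, the method of [6], run without a stopping test, performs the following steps.

**Step 1:** Split the residual into $\mathbf{y}_k=(\mathbf{b}-A\mathbf{x}_k)_+$ and $\mathbf{z}_k=(A\mathbf{x}_k-\mathbf{b})_+$.

**Step 2:** Choose any vector $\mathbf{u}_k$ that minimizes $\|A\mathbf{u}-\mathbf{y}_k\|^2$.

**Step 3:** Set $\mathbf{x}_{k+1}=\mathbf{x}_k+\mathbf{u}_k$.

Let $P$ be the orthogonal projector onto $\operatorname{Range}(A)$. Step 2 says that $A\mathbf{u}_k=P\mathbf{y}_k$, and Step 1 says that

$$\mathbf{b}=A\mathbf{x}_k-\mathbf{z}_k+\mathbf{y}_k,\qquad \mathbf{y}_k\ge\mathbf{0},\quad\mathbf{z}_k\ge\mathbf{0},\quad \mathbf{y}_k^T\mathbf{z}_k=0. \tag{3.1}$$

The polar decomposition has the same form. Fix any representation $\mathbf{u}^*=A\mathbf{x}^*-\mathbf{z}^*$ with $\mathbf{z}^*\ge\mathbf{0}$. Since $A^T\mathbf{y}^*=\mathbf{0}$, we have $P\mathbf{y}^*=\mathbf{0}$, and (1.2) gives

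$$\mathbf{b}=A\mathbf{x}^*-\mathbf{z}^*+\mathbf{y}^*,\qquad \mathbf{y}^*\ge\mathbf{0},\quad\mathbf{z}^*\ge\mathbf{0},\quad (\mathbf{y}^*)^T\mathbf{z}^*=0. \tag{3.2}$$

The following statement is Theorem 1 of [6], with the bound (3.3) added.

**Theorem 1** *For every $A$, $\mathbf{b}$ and $\mathbf{x}_1$, and every choice of minimizers in Step 2,*

$$\sum_{k=1}^{\infty}\|\mathbf{y}_k-\mathbf{y}^*\|^2\le\|A(\mathbf{x}^*-\mathbf{x}_1)\|^2. \tag{3.3}$$

*In particular,*

$$\lim_{k\to\infty}\mathbf{y}_k=\mathbf{y}^*\quad\text{and}\quad\lim_{k\to\infty}(A\mathbf{x}_k-\mathbf{z}_k)=\mathbf{u}^*. \tag{3.4}$$

*Proof* Put $\mathbf{e}_k=A(\mathbf{x}^*-\mathbf{x}_k)$. Comparing (3.1) with (3.2) gives

$$\mathbf{e}_k=(\mathbf{y}_k-\mathbf{y}^*)+(\mathbf{z}^*-\mathbf{z}_k). \tag{3.5}$$

The inner product of the two terms on the right is $\mathbf{y}_k^T\mathbf{z}^*+(\mathbf{y}^*)^T\mathbf{z}_k\ge0$. Applying $P$ to (3.5) gives $P(\mathbf{z}^*-\mathbf{z}_k)=\mathbf{e}_k-A\mathbf{u}_k=\mathbf{e}_{k+1}$. Therefore

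$$\|\mathbf{e}_k\|^2\ \ge\ \|\mathbf{y}_k-\mathbf{y}^*\|^2+\|\mathbf{z}^*-\mathbf{z}_k\|^2\ \ge\ \|\mathbf{y}_k-\mathbf{y}^*\|^2+\|\mathbf{e}_{k+1}\|^2. \tag{3.6}$$

Summing over $k$ proves (3.3). Hence $\mathbf{y}_k\to\mathbf{y}^*$, and $A\mathbf{x}_k-\mathbf{z}_k=\mathbf{b}-\mathbf{y}_k\to\mathbf{u}^*$. $\square$

In the language of projection methods, (3.6) is a Fejér inequality, and its first half is the firm nonexpansiveness of the map $\mathbf{r}\mapsto\mathbf{r}_+$. Both notions are classical. The saving comes from reading the inequality directly off (3.1) and (3.2). We never have to show that $\mathbf{x}^*$ is a fixed point or a minimizer. Nor is there a limit to identify afterwards, because $\mathbf{y}^*$ appears in the estimate from the start.

The bound (3.3) can hold with equality. In the example of Section 2 we have $x^*=0$ and $\mathbf{y}^*=(1,1)^T$. Any starting point with $|x_1|\le1$ gives $x_2=0$, and both sides of (3.3) equal $2x_1^2$.

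## 4 The hybrid algorithm

An iteration of the hybrid algorithm of [6] consists of one or more fixed matrix iterations, followed by a Newton step whose line search does not increase $F$. The line search does not control $\|\mathbf{e}_k\|$, so (3.6) does not cover this algorithm. Here we estimate the decrease of $F$ instead. The estimate also establishes the linear rate of convergence, which is discussed in [6] on the supposition that the set of violated inequalities eventually stays fixed.

Let $\mathbb{W}$ be the set of vectors $\mathbf{w}\ge\mathbf{0}$ for which no nonzero $\mathbf{v}\in\mathbb{Y}$ satisfies $\mathbf{v}\le\mathbf{w}$. Since $\mathbb{Y}$ is a cone, this property depends only on the support of $\mathbf{w}$, and it persists when the support shrinks. Thus $\mathbb{W}$ is a finite union of faces of the nonnegative orthant, and so it is a closed cone. A nonzero $\mathbf{w}\in\mathbb{W}$ has $P\mathbf{w}\ne\mathbf{0}$, for otherwise we could take $\mathbf{v}=\mathbf{w}$. The unit vectors of $\mathbb{W}$ form a compact set, so there is a constant $\gamma\in(0,1]$, depending only on $A$, such that

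$$\|P\mathbf{w}\|\ge\gamma\|\mathbf{w}\|\quad\text{for all }\mathbf{w}\in\mathbb{W}. \tag{4.1}$$

For $A\neq0$, the largest such $\gamma$ is the reciprocal of the Hoffman constant [7] of $P$, in the form given by Peña, Vera and Zuluaga [12]. The use of such constants to obtain linear rates is well established, e.g., [1, 10]. The argument below needs only (4.1).

**Theorem 2** *Let $\{\mathbf{x}_k\}$ be any sequence that satisfies $F(\mathbf{x}_{k+1})\le F(\mathbf{x}_k+\mathbf{u}_k)$ for all $k$, where $\mathbf{y}_k$, $\mathbf{z}_k$ and $\mathbf{u}_k$ are obtained from $\mathbf{x}_k$ by Steps 1 and 2. Put $\delta_k=F(\mathbf{x}_k)-\|\mathbf{y}^*\|^2$. Then*

$$\|\mathbf{y}_k-\mathbf{y}^*\|^2\le\delta_k\quad\text{and}\quad\delta_{k+1}\le(1-\gamma^2)\,\delta_k. \tag{4.2}$$

*Proof* The identity (3.5) holds at any point $\mathbf{x}_k$. Its inner product with a vector $\mathbf{v}\in\mathbb{Y}$ gives

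$$\mathbf{v}^T(\mathbf{y}_k-\mathbf{y}^*)=\mathbf{v}^T\mathbf{z}_k-\mathbf{v}^T\mathbf{z}^*. \tag{4.3}$$

For $\mathbf{v}=\mathbf{y}^*$ the right-hand side is nonnegative. Hence $\|\mathbf{y}_k\|^2\ge\|\mathbf{y}^*\|^2+\|\mathbf{y}_k-\mathbf{y}^*\|^2$, which is the first claim.

Now let $\mathbf{v}$ have the largest sum of entries in the nonempty compact set $\{\mathbf{v}\in\mathbb{Y}\mid\mathbf{v}\le\mathbf{y}_k\}$, and put $\mathbf{w}=\mathbf{y}_k-\mathbf{v}$. Then $P\mathbf{w}=P\mathbf{y}_k$, and $\mathbf{w}\in\mathbb{W}$ by the maximality of $\mathbf{v}$. From $\mathbf{0}\le\mathbf{v}\le\mathbf{y}_k$ we get $\mathbf{v}^T\mathbf{z}_k=0$, so (4.3) gives $\mathbf{v}^T\mathbf{y}_k\le\mathbf{v}^T\mathbf{y}^*$. It follows that

$$\|\mathbf{w}\|^2\ge\|\mathbf{y}_k\|^2-2\mathbf{v}^T\mathbf{y}^*+\|\mathbf{v}\|^2=\delta_k+\|\mathbf{v}-\mathbf{y}^*\|^2\ge\delta_k.$$

By (4.1), therefore, $\|P\mathbf{y}_k\|^2\ge\gamma^2\delta_k$. Finally, (3.1) shows that $\mathbf{b}-A(\mathbf{x}_k+\mathbf{u}_k)\le\mathbf{y}_k-P\mathbf{y}_k$, and so

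$$F(\mathbf{x}_k+\mathbf{u}_k)\le\|\mathbf{y}_k-P\mathbf{y}_k\|^2=F(\mathbf{x}_k)-\|P\mathbf{y}_k\|^2\le F(\mathbf{x}_k)-\gamma^2\delta_k. \tag{4.4}$$

Together with the hypothesis, this proves the second claim. $\square$

By (4.4), a fixed matrix iteration never increases $F$. Both the fixed matrix algorithm and the hybrid algorithm therefore satisfy the hypothesis of Theorem 2. For both, the limits (3.4) hold, with errors that are bounded by a geometric sequence of ratio $\sqrt{1-\gamma^2}$.

## 5 Concluding remarks

The current residual and the polar decomposition satisfy the same complementarity relations. Subtracting one from the other splits the error into two vectors with a nonnegative inner product. One of them is the error in the correction, and the projection of the other is the next error. This observation is the whole proof of Theorem 1, and it requires no assumption on the rank of $A$ or on the consistency of the system.

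Theorem 2 allows any steps that do not increase $F$ to be inserted between the iterations. It does not address the finite termination of the hybrid algorithm, which depends on how the Newton step is carried out.
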